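# A Short Proof of a Constant-Factor Guarantee for Dynamic Assortment Planning Under Multinomial Logit Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a retailer who stocks a bounded total number of units for a random number of customers, each choosing among the products still in stock according to the Multinomial Logit (MNL) model. Aouad, Levi and Segev (2018) gave a randomized $(0.122-\epsilon)$-approximation for this problem when the number of customers has an increasing failure rate. Their factor rises to $0.179-\epsilon$ given a revenue oracle and a capacity no smaller than the number of products.

We give a short, self-contained proof of a stronger statement. A deterministic algorithm attains $1/3$ of the optimal expected revenue for every distribution of the number of customers, this number being independent of their choices. It needs no revenue oracle, and it runs in polynomial time when the distribution is given as an explicit table. The proof splits each price at the optimal static revenue, and rests on one identity for the MNL model and one single-product inequality.

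**Keywords:** Assortment planning, dynamic substitution, multinomial logit, newsvendor bounds, approximation algorithm.

## 1 Introduction

A customer who cannot find her favorite product often buys another one. Choice models describe this behavior, and the Multinomial Logit (MNL) model is a standard one in revenue management. Under MNL, the *static* problem of selecting the best assortment for one customer can be solved exactly and efficiently.

Limited inventory makes the problem harder. In *dynamic assortment planning*, which goes back to Mahajan and van Ryzin (2001), the retailer stocks once and then serves a stream of customers. Each stock-out redirects demand to the remaining products, so the sales of one product depend on the inventory of all the others.

Aouad, Levi and Segev (2018) obtained the first constant-factor approximation for this problem under MNL. Their analysis compares the consumption processes of different inventory vectors, and requires the number of customers to have an increasing failure rate (IFR). We show that both the comparison and the assumption can be avoided.

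### 1.1 Results and techniques

The main theorem of Aouad et al. (2018) has two forms, both for IFR demand. Their Theorem A.1 gives a factor of $0.122-\epsilon$, or $0.151-\epsilon$ when the capacity $C$ is at least the number of products $n$. Given an oracle for the expected revenue, their Theorem 3.1 raises these factors to $0.139-\epsilon$ and $0.179-\epsilon$. Each guarantee holds with probability at least $1-\delta$, in time polynomial in the input size, $n^{1/\epsilon}$ and $1/\delta$.

**Performance guarantee.** For the same model, we obtain a deterministic $1/3$-approximation without the oracle and without the IFR assumption. The algorithm needs no more access to the demand distribution than theirs does (see Section 1.2), so all four guarantees follow.

Aouad et al. also asked whether a constant factor is possible for general demand distributions. Our theorem answers this question, which to our knowledge was still open for non-uniform prices. For IFR demand, factors larger than $1/3$ are already known (see Section 1.3), and our contribution there is the simplicity of the proof.

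**Splitting prices.** Let $\theta$ be the optimal static revenue. We divide each price into a *base* part, at most $\theta$, and the *excess* above $\theta$. The excess revenue of any inventory vector is bounded by a separable function, and a greedy vector earns at least the maximum of that function. The base revenue is bounded by $\theta$ times the largest possible number of sales. A second vector, read off from the optimal static assortment, earns at least half of that bound. Choosing between the two gives $1/3$.

### 1.2 Problem formulation

Product $i\in[n]$ has a weight $w_i>0$ and a price $r_i\ge 0$. To exclude a trivial case, we assume that some price is positive. Given an integer capacity $C\ge1$, an inventory vector $U=(u_1,\dots,u_n)\in\mathbb Z_+^n$ is *feasible* if $\sum_i u_i\le C$. We write $w(S)=\sum_{i\in S}w_i$.

**Consumption process.** Customers $t=1,2,\dots$ arrive in turn, and $S_t$ denotes the set of products in stock when customer $t$ arrives. Given the past, she buys one unit of $i\in S_t$ with probability $w_i/(1+w(S_t))$, and buys nothing with probability $1/(1+w(S_t))$. Only the first $M$ customers count, where the *demand* $M$ is a non-negative integer random variable, independent of the choices.

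**Objective function.** Let $X_i$ be the number of units of product $i$ sold to these $M$ customers. The revenue is $\mathcal R(U)=\sum_i r_iX_i$, and $\mathrm{OPT}$ is the largest value of $\mathbb E[\mathcal R(U)]$ over feasible vectors $U$.

**Access to the demand.** Our algorithm uses the distribution of $M$ only through *newsvendor values*
$$\mathbb E\big[\min\{\mathrm{Bin}(M,q),u\}\big],\qquad q\in[0,1],\quad u\in[C],$$
where $\mathrm{Bin}(M,q)$ counts the successes in $M$ independent trials of probability $q$. The algorithm of Aouad et al. evaluates such values as well (their Section 3.3 and Appendix A.2). They can be computed in polynomial time from an *explicit table* $\Pr[M=0],\dots,\Pr[M=\bar M]$, where $\bar M$ is the largest value of $M$. For Poisson or geometric demand they have closed forms, since $\mathrm{Bin}(M,q)$ is again Poisson or geometric.

### 1.3 Related literature

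**The original proof.** Aouad et al. (2018) separate expensive from cheap products by proving that the expected revenue is subadditive. For expensive products, they couple four consumption processes to establish a restricted form of submodularity, and then analyze a greedy algorithm with noisy evaluations. For cheap products, they invoke two facts about IFR distributions. Removing the oracle takes a further partition by weight and a sampling procedure. None of these steps is needed here.

**Later guarantees for IFR demand.** Sun, Udwani and Shen (2025) obtain $0.268-\epsilon$ from a fluid linear program, structural results on fluid MNL consumption, and a factor-revealing program over IFR distributions. Fu et al. (2026) obtain $0.25$ by a reduction to the static problem that applies to general substitutable choice models. Feldman, Huang and Zhang (2026) improve this reduction to $0.4328$. They solve a fluid program through dual separation, construct fractional inventories, compare IFR demand with geometric demand, and apply dependent rounding. Zuo et al. (2026) reach $1/2-\epsilon$ under MNL. For Fu et al. and Zuo et al., we rely on the accounts in Feldman et al. (2026) and Sun and Udwani (2026), respectively.

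In comparison with the fluid arguments, our proof has no linear program to justify and solve, no estimate of the gap between fluid and stochastic sales, and no randomized rounding. It is, however, specific to MNL.

**General demand.** Aouad et al. (2018) give an $O(\log n)$-approximation. Aouad and Segev (2023) give an approximation scheme whose running time has the logarithm of the largest weight ratio in its exponent. Sun and Udwani (2026) obtain $1-1/e-\epsilon$ when all prices are equal.

**Borrowed ideas.** From Aouad et al. we take the threshold $\theta$, the choice between two vectors, the greedy optimization of a newsvendor objective, and proportional stocking of the optimal static assortment. The linearization (2) below is standard for the static problem (Megiddo 1979, Rusmevichientong et al. 2010). Splitting a reward into a threshold and an excess comes from prophet inequalities (Samuel-Cahn 1984, Kleinberg and Weinberg 2012). Ma et al. (2021) and Goyal et al. (2023) apply such threshold arguments to other assortment problems, and the latter also weight each excess by the probability that the product sells when offered alone. What we add is that one newsvendor function bounds the excess revenue from above and the total revenue from below, together with a sample-path argument for the base revenue.

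## 2 Preliminaries

This section proves the identity and the inequality on which the analysis rests.

### 2.1 Replacing payments by credits

A customer facing the assortment $S$ pays $\rho(S)=\sum_{i\in S}r_iw_i/(1+w(S))$ in expectation. Let $\mathcal A^*$ maximize $\rho(S)$ subject to $|S|\le C$, and let $\theta=\rho(\mathcal A^*)>0$. We call the products in $\mathcal E=\{i: r_i\ge\theta\}$ *expensive*, and define
$$b_i=(r_i-\theta)\,w_i,\qquad b(S)=\sum_{i\in S}b_i .$$
Since $r_iw_i=\theta w_i+b_i$,
$$\rho(S)=\frac{w(S)}{1+w(S)}\cdot\theta+\frac{1}{1+w(S)}\cdot b(S). \tag{1}$$
Thus $\rho(S)-\theta$ and $b(S)-\theta$ have the same sign, and so
$$b(\mathcal A^*)=\theta,\qquad\text{and}\qquad b(S)\le\theta\ \text{ whenever } |S|\le C. \tag{2}$$
In particular $\mathcal A^*\subseteq\mathcal E$, because deleting a product with $b_i<0$ from $\mathcal A^*$ would leave a set that violates (2).

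The two coefficients in (1) are the probabilities of buying and of not buying. We therefore assign to customer $t$ the *credit*
$$c_t=\begin{cases}\theta & \text{if she buys a product,}\\ b(S_t)&\text{if she buys nothing.}\end{cases}$$

**Lemma 2.1.** *Suppose that $U$ is feasible and stocks only expensive products. Then $c_t\ge b(S_t)\ge0$ for every $t$, and*
$$\mathbb E[\mathcal R(U)]=\mathbb E\Big[\sum_{t=1}^M c_t\Big].$$

*Proof.* Since $S_t\subseteq\mathcal E$ and $|S_t|\le C$, we have $0\le b(S_t)\le\theta$ by (2). This proves the first claim. Conditional on $M$ and $S_t$, the expected payment of customer $t$ is the left side of (1) with $S=S_t$, and her expected credit is the right side. Multiply by the indicator of $\{t\le M\}$, take expectations, and sum over $t$. ∎

### 2.2 A two-sided newsvendor bound

Let $q_i=w_i/(1+w_i)$, and let
$$g_i(u)=\mathbb E\big[\min\{\mathrm{Bin}(M,q_i),u\}\big]$$
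be the expected sales when $u$ units of product $i$ are stocked alone. Let $T_i=|\{t\le M: i\in S_t\}|$ be the number of customers who find product $i$ in stock.

**Lemma 2.2.** *For every inventory vector $U$ and every product $i$,*
$$\mathbb E[X_i]\le g_i(u_i)\le w_i\cdot\mathbb E[T_i].$$

*Proof.* Let $\xi_1,\xi_2,\dots$ be uniform on $[0,1]$, independent of each other and of $M$. Generate the choice of customer $t$ from $\xi_t$ in such a way that she buys $i$ exactly when $i\in S_t$ and $\xi_t\le w_i/(1+w(S_t))$. Call her *marked* if $\xi_t\le q_i$. Every buyer of $i$ is marked.

Among the first $M$ customers, let $Y\sim\mathrm{Bin}(M,q_i)$ count those who are marked, and let $Z$ count those who are marked and find $i$ in stock. Then
$$X_i\le\min\{Y,u_i\}\le Z .$$
The first inequality is immediate. For the second, if $i$ sells out then $Z\ge X_i=u_i$, and otherwise $Z=Y$. Since $\xi_t$ is independent of $(M,S_t)$, we have $\mathbb E[Z]=q_i\,\mathbb E[T_i]\le w_i\,\mathbb E[T_i]$. Taking expectations in the display completes the proof. ∎

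## 3 The Algorithm and Its Analysis

We now state the main result and derive it from the two lemmas.

**Theorem 3.1.** *Consider dynamic assortment planning under the MNL model with capacity $C$, where the demand $M$ has an arbitrary distribution and is independent of the choices. There is a deterministic algorithm that returns a feasible vector $U$ with*
$$\mathbb E[\mathcal R(U)]\ge\frac13\cdot\mathrm{OPT}.$$
*It uses at most $nC+1$ newsvendor values and a number of further operations polynomial in $n$ and $C$. When the distribution of $M$ is given as an explicit table, it can be implemented in time polynomial in the input size.*

### 3.1 Overview of the algorithm

**Two candidate vectors.** We first compute $\mathcal A^*$ and $\theta$, and define
$$\mathcal B=\theta\cdot\mathbb E[\min\{M,C\}],\qquad\qquad \mathcal G(U)=\sum_{i\in\mathcal E}(r_i-\theta)\,g_i(u_i).$$
The algorithm then takes three steps.

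1. Let $U_{\rm exc}$ maximize $\mathcal G$ over the feasible vectors that stock only expensive products. The increments $g_i(k)-g_i(k-1)=\Pr[\mathrm{Bin}(M,q_i)\ge k]$ are non-negative and non-increasing in $k$, so adding $C$ units greedily finds an exact maximizer.

2. Let $U_{\rm base}$ stock exactly $C$ units from $\mathcal A^*$, with at most $2Cb_i/\theta$ units of each product $i$. Any such vector will do. One exists because, by (2),
$$\sum_{i\in\mathcal A^*}\lfloor 2Cb_i/\theta\rfloor\ge 2C-|\mathcal A^*|\ge C .$$

3. Return $U_{\rm exc}$ if $\mathcal G(U_{\rm exc})\ge\mathcal B/2$, and $U_{\rm base}$ otherwise.

**Upper bound on the optimal revenue.** Let $U^*$ be an optimal vector. On every sample path,
$$\mathcal R(U^*)\le\theta\sum_{i\in[n]}X_i+\sum_{i\in\mathcal E}(r_i-\theta)X_i ,$$
and $\sum_i X_i\le\min\{M,C\}$. The first inequality of Lemma 2.2 therefore gives
$$\mathrm{OPT}\le\mathcal B+\mathcal G(U^*)\le\mathcal B+\mathcal G(U_{\rm exc}). \tag{3}$$
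The last step holds because $\mathcal G$ ignores the products outside $\mathcal E$.

**Concluding the proof of Theorem 3.1.** Lemmas 3.2 and 3.3 below show that the two candidates earn at least $\mathcal G(U_{\rm exc})$ and $\mathcal B/2$, respectively. By (3), the returned vector thus has an expected revenue of at least
$$\max\Big\{\mathcal G(U_{\rm exc}),\frac{\mathcal B}{2}\Big\}\ \ge\ \frac13\cdot\mathcal G(U_{\rm exc})+\frac23\cdot\frac{\mathcal B}{2}\ \ge\ \frac{\mathrm{OPT}}{3}.$$
The routine verification of the running time is in Appendix A.

### 3.2 Competing against the excess revenue

**Lemma 3.2.** $\mathbb E[\mathcal R(U_{\rm exc})]\ge\mathcal G(U_{\rm exc})$.

*Proof.* By Lemma 2.1 and then the second inequality of Lemma 2.2,
$$\mathbb E[\mathcal R(U_{\rm exc})]\ \ge\ \mathbb E\Big[\sum_{t=1}^M b(S_t)\Big]\ =\ \sum_{i\in\mathcal E}(r_i-\theta)\,w_i\,\mathbb E[T_i]\ \ge\ \mathcal G(U_{\rm exc}).\qquad∎$$

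### 3.3 Competing against the base revenue

**Lemma 3.3.** $\mathbb E[\mathcal R(U_{\rm base})]\ge\mathcal B/2$.

*Proof.* Write $U_{\rm base}=(u_1,\dots,u_n)$ and fix a sample path. Let $m=\min\{M,C\}$, and suppose that exactly $k$ of the first $m$ customers buy a product. Each customer $t\le m$ then finds at least $C-k$ units in stock. Since $b_i\ge\theta u_i/(2C)$ for every stocked product,
$$b(S_t)\ \ge\ \frac{\theta}{2C}\sum_{i\in S_t}u_i\ \ge\ \frac\theta2\Big(1-\frac kC\Big).$$
Adding the credits of the $k$ buyers and the $m-k$ non-buyers gives
$$\sum_{t=1}^m c_t\ \ge\ k\theta+(m-k)\cdot\frac\theta2\Big(1-\frac kC\Big)\ =\ \frac{\theta m}{2}+\frac{\theta k}{2}\Big(1-\frac{m-k}{C}\Big)\ \ge\ \frac{\theta m}{2},$$
where the last step uses $m\le C$. Lemma 2.1 applies because $\mathcal A^*\subseteq\mathcal E$. It shows that the remaining credits are non-negative, and hence that $\mathbb E[\mathcal R(U_{\rm base})]\ge\theta\,\mathbb E[m]/2=\mathcal B/2$. ∎

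## 4 Concluding Remarks

**Why IFR is not needed.** Aouad et al. bound the revenue of cheap products by $\theta\cdot\min\{\mathbb E[M],C\}$. The fluid programs described in Section 1.3 also see the demand only through its mean. Such bounds can be far too large when $M$ is usually zero and occasionally huge, which the IFR assumption rules out. Bound (3) instead keeps every minimum inside its expectation, and Lemmas 3.2 and 3.3 compete with those expectations directly.

**Open questions.** We do not know whether $1/3$ is tight for this algorithm, or whether the factor $1/2-\epsilon$ reported for IFR demand can be reached in polynomial time for every distribution. Our argument also depends on identity (1). It would be useful to find a substitute for this identity under more general choice models, such as the Markov chain model.

## A Running Time

**The static optimum.** For completeness, we recall the method of Rusmevichientong et al. (2010). For real $z$, let $S(z)$ consist of the $C$ products with the largest positive values of $(r_i-z)w_i$, or of all products with positive values if there are fewer. Ties are broken by index. The set $S(\theta)$ maximizes $b(S)$ subject to $|S|\le C$, so $b(S(\theta))=\theta$ by (2), and $\rho(S(\theta))=\theta$ by (1).

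The order and the signs of these $n$ affine functions of $z$ change at only $O(n^2)$ points. We try each such point, and one point in each of the intervals they delimit. The resulting $O(n^2)$ sets include $S(\theta)$, so one with the largest value of $\rho$ serves as $\mathcal A^*$.

**The three steps.** The algorithm needs $g_i(u)$ for $i\in[n]$ and $u\in[C]$. It also needs $\mathbb E[\min\{M,C\}]$, which is the newsvendor value with $q=1$ and $u=C$. Given these $nC+1$ values, Steps 1–3 take $O(nC)$ operations.

**Explicit tables.** Suppose that the data are rational and that $M$ is tabulated on $\{0,\dots,\bar M\}$, with $\bar M\ge1$. Capping every inventory level at $\bar M$ does not change the assortment seen by any of the first $\bar M$ customers. We may therefore replace $C$ by $\min\{C,n\bar M\}$ at the outset without changing $\mathrm{OPT}$, so that $C$ is polynomial in the input size. Each newsvendor value equals
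$$\sum_{m=0}^{\bar M}\Pr[M=m]\sum_{k=0}^m\binom mk q^k(1-q)^{m-k}\min\{k,u\},$$
which can be computed exactly in polynomial time. ∎

## References

Aouad, A., Levi, R. and Segev, D. (2018), 'Greedy-like algorithms for dynamic assortment planning under multinomial logit preferences', *Operations Research* **66**(5), 1321–1345. Section and theorem numbers refer to the manuscript version.

Aouad, A. and Segev, D. (2023), 'The stability of MNL-based demand under dynamic customer substitution and its algorithmic implications', *Operations Research* **71**(4), 1216–1249.

Feldman, J., Huang, Y. and Zhang, H. (2026), Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.

Fu et al. (2026), as described in Sections 1 and 3.1 of Feldman, Huang and Zhang (2026).

Goyal, V., Humair, S., Papadigenopoulos, O. and Zeevi, A. (2023), MNL-Prophet: Sequential assortment selection under uncertainty. arXiv:2308.05207.

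Kleinberg, R. and Weinberg, S. M. (2012), Matroid prophet inequalities, *in* 'Proceedings of the 44th ACM Symposium on Theory of Computing', pp. 123–136.

Ma, W., Simchi-Levi, D. and Zhao, J. (2021), 'Dynamic pricing (and assortment) under a static calendar', *Management Science* **67**(4), 2292–2313.

Mahajan, S. and van Ryzin, G. (2001), 'Stocking retail assortments under dynamic consumer substitution', *Operations Research* **49**(3), 334–351.

Megiddo, N. (1979), 'Combinatorial optimization with rational objective functions', *Mathematics of Operations Research* **4**(4), 414–424.

Rusmevichientong, P., Shen, Z.-J. M. and Shmoys, D. B. (2010), 'Dynamic assortment optimization with a multinomial logit choice model and capacity constraint', *Operations Research* **58**(6), 1666–1680.

Samuel-Cahn, E. (1984), 'Comparison of threshold stop rules and maximum for independent nonnegative random variables', *Annals of Probability* **12**(4), 1213–1216.

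Sun, S. and Udwani, R. (2026), Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting. arXiv:2611.18421.

Sun, S., Udwani, R. and Shen, Z.-J. M. (2025), A unified algorithmic framework for dynamic assortment optimization under MNL choice, *in* 'Proceedings of the 26th ACM Conference on Economics and Computation'. The factor quoted is from the full version, arXiv:2404.03604.

Zuo et al. (2026), as described in Section 1.2 of Sun and Udwani (2026), where it is cited as Zuo et al. (2026b).
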